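# What Normal Draws Can Certify in MCMC Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

MCMC maximum likelihood, or data cloning, simulates from the $J$th power of a likelihood and raises $J$ until the draws look normal. This paper determines what that diagnostic guarantees for log-concave likelihoods in $d$ parameters, under a flat dominating measure. Suppose that for every $J\le K$ the scaled draws are within total variation $\varepsilon$ of a single normal law. We find the largest possible distance from the center of that law to the MLE. The answer holds up to absolute constants for all $d$, $K$ and $\varepsilon\le 1/16$, and with the sharp constant as $d\to\infty$ and $\varepsilon\to0$. If also $\log(1/\varepsilon)=o(d)$, the distance is asymptotic to $d/\sqrt{2K\log(1/\varepsilon)}$ standard errors, against about $d/\sqrt K$ with no diagnostic at all. Hence an interval for a coordinate of the MLE that uses only $G$ draws, and is valid over this class, needs a half-length asymptotically at least $d/\sqrt{2K\log G}$ standard errors when $G\to\infty$ and $\log G=o(d)$. This is so even if the likelihood is exactly Gaussian. With independent draws, an explicit interval attains the bound.

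JEL Classification: C13, C15, C63

Key words: MCMC, Maximum Likelihood, Data Cloning, Convergence Diagnostics, Log-concavity, Lower Bounds.

## 1 Introduction

Deciding when a simulation has found a maximum likelihood estimate (MLE) is hard in latent state models for two reasons. First, the likelihood is an unevaluated integral, so the candidate is not easily compared with other points. Second, the limit theorems behind the simulation do not say when the limit has been reached.

Jacquier, Johannes and Polson (2007), henceforth JJP, propose an answer. With $J$ copies of the latent states, their parameter draws follow the normalized $J$th power of the likelihood. For large $J$ this law is nearly normal and centered at the MLE. JJP therefore stop raising $J$ once the draws pass a normality check. They regard the check as conservative, since they expect the location of the draws to settle before their shape does. Similar checks are standard in data cloning (Lele, Nadeem and Schmuland, 2010).[^1]

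In this paper, we find the best guarantee that a normality check can give. We assume a log-concave likelihood, so a second mode is never the issue. We also grant a very strong check: the *joint* law of all $d$ parameters must be within total variation $\varepsilon$ of a normal law, with the same center and the same scaled covariance at every $J\le K$. For $1\ll\log(1/\varepsilon)\ll d$, the MLE can still lie

$$(1+o(1))\,\frac{d}{\sqrt{2K\log(1/\varepsilon)}}$$

standard errors from that center, and no farther. The shape can thus settle at $J=1$, while the location stays more than one standard error off until $J$ is about $d^2/(2\log(1/\varepsilon))$. Theorem 1 also gives the sharp constant for all smaller $\varepsilon$.

The closest earlier result we know is the mean–mode inequality of Johnson and Rogers (1951), in the multivariate form of Basu and DasGupta (1997). It places the mean of the draws within $\sqrt{d(d+2)/K}$ standard errors of the MLE without any diagnostic. In the range above, normality improves this only by the factor $\sqrt{2\log(1/\varepsilon)}$.

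Other work addresses neighboring questions. Klartag (2007) shows that most projections of a high-dimensional isotropic log-concave law are nearly normal. This warns against marginal plots, but does not concern joint normality or several powers at once. Kalai and Vempala (2006) bound the loss in objective value under annealing, rather than the distance to the maximizer. Lower bounds for mode estimation, such as Tsybakov's (1990), keep the dimension fixed.

We give two applications. The first concerns stopping rules, where the number of draws can replace the number of copies only through its logarithm. The second shows how far a lower bound on curvature repairs the diagnostic. Our results are worst-case statements, and we do not claim that the estimates in JJP's two examples are inaccurate.

Section 2 presents the construction and the main theorem. Sections 3 and 4 contain the applications, and Section 5 concludes. Proofs are collected in the Appendix.

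[^1]: Doucet, Godsill and Robert (2002) use the same replication to find posterior modes. The name data cloning is due to Lele, Dennis and Lutscher (2007).

## 2 Normality-based Certification of the MLE

Let $\mathcal L=e^{\ell}$ be the likelihood of $\theta\in\mathbb R^d$ for a fixed data set. The dominating measure is flat throughout, so the draws with $J$ copies have density $\pi_J\propto\mathcal L^J$.

The diagnostic compares $\pi_J$ with a law $N(\bar\theta,\Sigma/J)$. It reports $\bar\theta$ as the estimate and takes standard errors from $\Sigma$. After an affine change of parameters, $\bar\theta=0$ and $\Sigma=I$. If $\hat\theta$ is the MLE, then $|\hat\theta|$ is the largest error over all linear contrasts, measured in standard errors. We use the following conditions.

*(A1) $\ell$ is concave, with the value $-\infty$ allowed, $0<\int\mathcal L<\infty$, and $\mathcal L$ is maximal at $\hat\theta$.*

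*(A2) $\mathrm{TV}\big(\pi_J,N(0,I/J)\big)\le\varepsilon$ for $J=1,\dots,K$.*

*(A3) $\ell$ is infinitely differentiable, $\nabla^2\ell$ is negative definite everywhere, and $\nabla^2\ell(\hat\theta)=-I$.*

Here $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. Our examples for Theorem 1 satisfy (A3). Their MLE is therefore unique and nondegenerate, and even the reported standard errors are correct.

### 2.1 The Choice of the Likelihood

Write $y=\sqrt K\theta$ and $q(y)=K\ell(y/\sqrt K)$. Choose a point $x_0$ with $|x_0|=R$, and radii with $r^2+s^2=R^2$. Up to a final smoothing, our example is

$$q(y)=\min\Big\{-\frac{r^2}{2},\;-\frac{|y|^2}{2}+\frac{(s-|y-x_0|)_+^2}{2}\Big\}.\tag{1}$$

The second term attaches to the Gaussian log-likelihood a tangent cone with apex over $x_0$. The first cuts off the top at the height of that apex. The result is concave and maximal at $x_0$. It equals $-|y|^2/2$ outside the two balls $B(0,r)$ and $B(x_0,s)$.[^2]

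Informally, a standard normal draw has $|y|^2\approx d$, so it misses the first ball when $r$ is a little below $\sqrt d$. It enters the second only if $2y'x_0\ge|y|^2+r^2\approx2d$. That requires a deviation of $d/R$ in the direction of $x_0$. Thus $R$ can be nearly of order $d$, although the draws have norm about $\sqrt d$.

[^2]: This is a functional version of a familiar fact from convex geometry: in high dimension, the convex hull of a ball and a distant point can have almost the volume of the ball. The radial profile of the cone is the reverse Huber function of Owen (2007).

### 2.2 The Largest Error Compatible with Normal Draws

For $c>0$, let $a=a(c)\in(0,1)$ solve $a-1-\log a=2c$. Define $\Psi(c)>0$ by

$$\Psi(c)^2=\max_{\lambda>0}\;\frac{1+\lambda}{\lambda^2}\Big[\log(1+\lambda)+a\lambda-2c\Big].\tag{2}$$

This function is continuous, and

$$\Psi(c)^2\sim\frac1{2c}\quad(c\to0),\qquad \Psi(c)^2\sim2e^{-2c-1}\quad(c\to\infty).\tag{3}$$

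**Theorem 1.** *Let $d,K\ge1$ and $0<\varepsilon\le1/16$. Let $D$ be the supremum of $\sqrt K|\hat\theta|$ over likelihoods satisfying (A1) and (A2).*

*(i) Some likelihood satisfying (A1)–(A3) has*

$$|\hat\theta|=\sqrt{d/K}\;\Psi\Big(\frac{\log(1/\varepsilon)}{d}\Big).$$

*(ii) For an absolute constant $C$,*

$$\frac1C\sqrt{\frac{d}{\varepsilon^{-2/(d+2)}-1}}\;\le\;D\;\le\;C\sqrt{\frac{d}{\varepsilon^{-2/(d+2)}-1}}.$$

*(iii) If $d\to\infty$ and $\varepsilon\to0$, at any relative rate, then uniformly in $K$,*

$$D=(1+o(1))\,\sqrt d\;\Psi\Big(\frac{\log(1/\varepsilon)}{d+2}\Big).$$

*Parts (ii) and (iii) remain true if (A3) is imposed, or if (A2) is required only at $J=K$.*

The proof is in Appendices A.1–A.4.

The last sentence of the theorem has a practical meaning. Checking that the mean is stable across $J$, and that the variance falls like $1/J$, does not improve the worst case to first order.

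### 2.3 Details for the Gibbs Sampler

The same examples apply to dependent draws and to the latent copies. Let

$$X\mid\theta\sim N(\theta,I/2),\qquad Y_1\mid X\sim N(X,I/2),$$

and let $Y_2$ be binary and independent of $(X,Y_1)$ given $\theta$. We observe $Y_1=0$ and $Y_2=1$.

In the *Gaussian model*, $P(Y_2=1\mid\theta)$ is constant, and the likelihood is proportional to $e^{-|\theta|^2/2}$. In the alternative model, $P(Y_2=1\mid\theta)\propto\mathcal L(\theta)e^{|\theta|^2/2}$, with $\mathcal L$ from Theorem 1(i). This function is bounded by construction, and the resulting likelihood is proportional to $\mathcal L$.

By an *output of size $G$* we mean stationary runs of the JJP Gibbs sampler, each with some $J\le K$, containing at most $G$ parameter draws in total together with their latent copies. The power and length of a run may depend on earlier runs. Independent draws are runs of length one.

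The outputs under the two models satisfy

$$\mathrm{TV}\le2G\varepsilon.\tag{4}$$

To see this, note that the law of $X$ given $\theta$ and the data is the same in both models. The joint laws of the parameter and the $J$ copies are therefore within $\varepsilon$. The two conditional laws of $\theta$ given the copies are then within $2\varepsilon$, on average over copies from the Gaussian model. Couple the runs step by step. Each start contributes at most $\varepsilon$ to the probability of disagreement, and each parameter update at most $2\varepsilon$.

JJP's volatility study uses four runs of 25,000 draws with $J\le20$. For that budget, take $\varepsilon=10^{-7}$. By (4), the power of any test between the two models exceeds its size by at most 0.02. Evaluating (2) at the stated $\lambda$ gives the following errors.

| Parameters $d$ | $\lambda$ | Undetected error, in standard errors |
|---|---|---|
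| 19 | 10 | at least 0.38 |
| 100 | 0.6 | at least 2.9 |
| 1000 | 0.037 | at least 35 |

The first row has the dimension of JJP's jump-diffusion example. For comparison, the nominal Monte Carlo error of 25,000 independent draws at $J=20$ is 0.0014 standard errors.

## 3 Application to Stopping Rules

A stopping rule should come with an interval that contains a contrast $u'\hat\theta$ with probability at least $1-\alpha$. The probability refers to the simulation, since the data are fixed. We give such an interval and show that its length is optimal at the Gaussian model when $1\ll\log G\ll d$.

### 3.1 Algorithm

Take $G$ independent draws from $\pi_K$, a unit vector $u$, and a positive integer $k\le G/2$.

1. Sort the values $u'\theta^{(g)}$ as $W_1\ge\dots\ge W_G$.
2. Let $b$ be the $1-\alpha/2$ quantile of the $\mathrm{Beta}(k,k)$ law, and take the upper limit
$$U=W_k+\frac{W_k-W_{2k}}{b^{-1/d}-1}.\tag{5}$$
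3. For the lower limit, apply steps 1 and 2 to $-u$ and change the sign.

Formula (5) has the form of the endpoint bounds of Robson and Whitlock (1964) and de Haan (1981). Its validity comes from the generalized unimodality of Olshen and Savage (1970). Paul and Kuchibhotla (2025) give other finite-sample confidence sets for a mode. Our contribution here is the sharp dependence on $d$, $K$ and $G$.

### 3.2 Performance

**Theorem 2.** *Fix $0<\alpha<1/2$.*

*(i) Under (A1), the interval of Section 3.1 contains $u'\hat\theta$ with probability at least $1-\alpha$.*

*Now let $G\to\infty$ with $\log G=o(d)$, and put $H=d/\sqrt{2K\log G}$.*

*(ii) If $k\to\infty$ and $\log k=o(\log G)$, its half-length in the Gaussian model is $(1+o_P(1))H$.*

*(iii) Take any interval computed only from an output of size $G$. Suppose it contains $u'\hat\theta$ with probability at least $1-\alpha$ in every model satisfying (A1) and (A3). In the Gaussian model, its half-length is at least $(1-o(1))H$ with probability at least $1-2\alpha-o(1)$.*

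The proof is in Appendix A.5.

In this regime, certifying the MLE to $\delta$ standard errors requires

$$K\log G\;\ge\;(1-o(1))\,\frac{d^2}{2\delta^2}.$$

The bound covers normality tests, extrapolation in $J$, density estimation and every other use of the output. It does not cover methods that evaluate the model at further points of their own choosing.

## 4 Application to Strongly Concave Log-likelihoods

The top of example (1) is flat, and remains nearly so after smoothing. To measure how much this matters, we add a condition with $0\le m<1$.

*(A4) $\ell(\theta)+m|\theta|^2/2$ is concave.*

### 4.1 Construction

Put $x_1=-mx_0/(1-m)$ and choose $r,s>0$ with $r^2+s^2\ge|x_0-x_1|^2$. We replace (1) by

$$q(y)=-\frac{|y|^2}{2}+\frac{1-m}{2}\,\min\Big\{|y-x_1|^2-r^2,\;(s-|y-x_0|)_+^2\Big\}.\tag{6}$$

This reserves a fraction $m$ of the curvature for a quadratic centered at $x_0$, and applies the earlier construction to the remainder.

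### 4.2 Performance

**Theorem 3.** *Let $0<\varepsilon\le1/16$ and $z=\sqrt{2\log(1/\varepsilon)}$.*

*(i) If $R\ge0$ and $mR^2+zR<(1-m)(d-1-2z\sqrt d)$, then some likelihood satisfying (A1)–(A4) has $\sqrt K|\hat\theta|=R$.*

*(ii) Let $d\to\infty$ and $\varepsilon\to0$ with $z=o(\sqrt d)$. Under (A1), (A4), and (A2) at $J=K$, the distance $R=\sqrt K|\hat\theta|$ satisfies*

$$mR^2+zR\le(1-m)d+o(d),$$

*uniformly in $m$ and $K$.*

The proof is in Appendices A.2 and A.3.

In the regime of (ii), with $m$ bounded away from 1, the worst $R$ is thus asymptotic to the positive root of

$$mR^2+zR=(1-m)d.$$

The diagnostic enters only through the term $zR$. For fixed $m>0$ this term is negligible, and the worst error is asymptotic to $\sqrt{(1-m)d/(mK)}$. The same bound follows from mean $0$ and covariance $I/K$ alone, by the known inequality $mK\,E|\theta-\hat\theta|^2\le d$ (Durmus and Moulines, 2019). Normality then adds nothing to first order.

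The hidden error also costs likelihood. Taking $m=2z^2/d$ permits $R\sim d/(2z)$. In that example $\ell(\hat\theta)-\ell(0)\ge m|\hat\theta|^2/2\sim d/(4K)$.

Finally, an upper bound on curvature does not remove the effect.

**Proposition.** *There is an absolute constant $C_0$ with the following property. For all $d,K$ and $0<\eta\le1/2$, some smooth likelihood has all eigenvalues of $-\nabla^2\ell$ in $[1-\eta,1+\eta]$ everywhere, satisfies (A2) with $\varepsilon=e^{-d/2}$, and has $|\hat\theta|=(\eta/C_0)\sqrt{d/K}$.*

The proof is in Appendix A.2.

## 5 Conclusion

For log-concave likelihoods, we have found how far the MLE can lie from the center of draws that pass a normality check. Unless the check resolves probabilities exponentially small in $d$, a guarantee of one standard error needs on the order of $d^2/\log(1/\varepsilon)$ copies. With independent draws and $1\ll\log G\ll d$, an order-statistic interval attains the best possible length at the Gaussian model.

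A small $J$ in a large model must therefore be justified by the structure of that model. We leave open the sharp interval length when $\log G$ is comparable to $d$, and finite-sample intervals from a single dependent run.

## Appendix: Proofs

We work with $y=\sqrt K\theta$, $q(y)=K\ell(y/\sqrt K)$, $x_0=\sqrt K\hat\theta$ and $R=|x_0|$. This scaling preserves Hessians and (A4). With $\beta=J/K\in(0,1]$, the law $\pi_J$ has density proportional to $e^{\beta q}$, and (A2) compares it with $\gamma_\beta=N(0,I/\beta)$. We write $\gamma=\gamma_1$ and use one symbol for a law and its density. The letter $C$ denotes absolute constants.

We use the following standard facts. For (F1) and (F2) see Ledoux (2001), and for (F3) see Dembo and Zeitouni (1998).

**(F1)** If $\gamma(E)=\Phi(w)$, the $x$-neighborhood of $E$ has measure at least $\Phi(w+x)$.

**(F2)** A 1-Lipschitz function of a standard normal vector has variance at most 1. It falls $x$ or more below its mean with probability at most $e^{-x^2/2}$.

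**(F3)** If $V_i$ are i.i.d. and $\operatorname{ess\,inf}V_1<0<EV_1$, then $d^{-1}\log P(\sum_{i\le d}V_i\le0)\to\inf_{t\ge0}\log Ee^{-tV_1}$.

**(F4)** The normal tail satisfies $\bar\Phi(w+x)\le\bar\Phi(w)e^{-wx-x^2/2}$ for $w,x\ge0$.

**(F5)** By Stirling's formula, $(2\pi)^{-n/2}$ times the volume of a ball of radius $w$ in $\mathbb R^n$ lies between $(ew^2/n)^{n/2}/(3\sqrt n)$ and $(ew^2/n)^{n/2}$.

### A.1 The function $\Psi$

Let $h(\lambda)$ be the expression maximized in (2). It is negative for $\lambda\le c$ and tends to $a$ from above as $\lambda\to\infty$. So the maximum is attained, and $\Psi^2>a$. For $\lambda$ bounded away from zero, the coefficients of $a$ and $c$ in $h$ are bounded. Hence $\Psi$ is continuous.

We have $h(\lambda)\le2(1+\lambda)(\lambda-c)/\lambda^2\le1/(2c)+2$. As $c\to0$, $a\to1$ and $h(2c)\sim1/(2c)$. This proves the first half of (3).

With $v=a(1+\lambda)$,

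$$h(\lambda)=a\Big(\frac{1+\lambda}{\lambda}\Big)^2\,\frac{1+v+\log v-2a}{v}.$$

As $c\to\infty$, $a\sim e^{-2c-1}$. Positivity of $h$ requires $v>1/4$, which forces $\lambda\to\infty$. The maximum of $(1+v+\log v)/v$ is 2, at $v=1$. This proves the second half. By continuity and (3), $\Psi(c)^2$ is within absolute constant factors of $1/(e^{2c}-1)$ for all $c>0$.

### A.2 The examples

Given $q$, put $f_\beta=(\beta/2\pi)^{d/2}e^{\beta q}$ and define

$$A_+=\int(f_\beta-\gamma_\beta)_+,\qquad A_-=\int(\gamma_\beta-f_\beta)_+,\qquad Z=\int f_\beta.$$

If $Z\ge1$, then $(f_\beta/Z-\gamma_\beta)_+\le(f_\beta-\gamma_\beta)_+$. If $Z\le1$, then $(\gamma_\beta-f_\beta/Z)_+\le(\gamma_\beta-f_\beta)_+$. Therefore

$$\mathrm{TV}(f_\beta/Z,\gamma_\beta)\le\max(A_+,A_-).\tag{7}$$

**Lemma 1.** *Let $q$ be given by (6). If $\max(A_+,A_-)<\varepsilon$ for every $\beta\in(0,1]$, then some likelihood satisfying (A1)–(A4) has $\sqrt K\hat\theta=x_0$, and $\mathcal L(\theta)e^{|\theta|^2/2}$ is bounded. The hypothesis holds if $\varepsilon\le1/16$ and both $B(x_1,r)$ and $B(x_0,s)$ have $\gamma_\beta$-measure at most $\varepsilon$ for every such $\beta$.*

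*Proof.* Since $mx_0+(1-m)x_1=0$, we have, up to an additive constant,

$$q(y)=-\frac m2|y-x_0|^2+(1-m)\varphi(y),$$

$$\varphi(y)=\min\Big\{-\frac{r^2}2,\;-\frac{|y-x_1|^2}2+\frac{(s-t)_+^2}2\Big\},\qquad t=|y-x_0|.$$

The second entry is an affine function minus $[t^2-(s-t)_+^2]/2$. This last function of $t$ has derivative $\max(t,s)$, so it is convex and increasing. Hence $\varphi$ is concave. The condition on $r^2+s^2$ gives $\varphi(x_0)=-r^2/2$, which is its maximum.

To smooth $\varphi$, fix $\eta>0$ and make three changes.

1. Replace it by $\min(\varphi,-r^2/2-\eta)$, which is constant near $x_0$.
2. Convolve with a smooth probability density supported within distance $\eta$ of zero. Take the support small enough that the result stays constant near $x_0$.
3. Subtract $\eta\sqrt{\eta^2+|y-x_0|^2}$.

The new function is smooth, has negative definite Hessian, and is maximal at $x_0$ with Hessian $-I$ there. The corresponding $q_\eta$ gives (A1), (A3) and (A4). With a symmetric smoothing density, $q_\eta(y)+|y|^2/2$ is bounded above uniformly in $\eta$. Also $q_\eta\to q$ pointwise as $\eta\to0$. Dominated convergence and (7) then give (A2) for small $\eta$, because only $K$ values of $\beta$ are involved.

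For the last assertion, note that $f_\beta<\gamma_\beta$ only on $B(x_1,r)$, and that $f_\beta>0$. Thus $A_-<\varepsilon$.

Let $\bar\Phi(z_1)=\varepsilon$, so that $z_1>1$. For $y\sim\gamma_\beta$ put $V=\sqrt\beta\,(s-|y-x_0|)_+$. By (F1) applied to concentric balls, $P(V>x)\le\bar\Phi(z_1+x)$. Using (F4),

$$A_+\le E\big(e^{V^2/2}-1\big)=\int_0^\infty xe^{x^2/2}P(V>x)\,dx\le\varepsilon\int_0^\infty xe^{-z_1x}dx=\frac{\varepsilon}{z_1^2}<\varepsilon.\qquad\blacksquare$$

**Proof of Theorem 1(i).** Take $m=0$ and $c'=\log(1/\varepsilon)/d$. With $a=a(c')$ and $\Psi=\Psi(c')$, put

$$R^2=d\Psi^2,\qquad r^2=ad,\qquad s^2=R^2-r^2>0.$$

Chernoff's bound gives

$$\gamma_\beta(B(0,r))\le\gamma(B(0,r))\le e^{-d(a-1-\log a)/2}=\varepsilon.$$

The other ball is $\{|y|^2-2y'x_0+r^2\le0\}$. For every $\lambda>0$,

$$\gamma_\beta(B(x_0,s))\le E\,e^{-\beta\lambda(|y|^2-2y'x_0+r^2)/2}=e^{-d[\log(1+\lambda)-\beta g(\lambda)]/2},$$

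where $g(\lambda)=\Psi^2\lambda^2/(1+\lambda)-a\lambda$.

By (2), $\log(1+\lambda)-g(\lambda)\le2c'$ for all $\lambda>0$, with equality at a maximizer. At that point $g'(\lambda)=1/(1+\lambda)$. Solving this equation for $\Psi^2$ gives

$$g(\lambda)=\frac{\lambda(1-a)}{2+\lambda}>0.$$

The bound at this $\lambda$ is therefore largest at $\beta=1$, where it equals $\varepsilon$. Lemma 1 applies. $\blacksquare$

**An example for very small $\varepsilon$.** Take $m=0$ and $r=s=w$, with $w^2=(d/e)(\varepsilon/d)^{2/(d+2)}$ and $R^2=2w^2$. Both $q(y)$ and $-|y|^2/2$ are nonpositive, and they differ by at most $w^2/2$. Each of $A_+$ and $A_-$ is an integral over one ball of radius $w$. By (F5),

$$A_\pm\le\frac{w^2}2\Big(\frac{ew^2}d\Big)^{d/2}=\frac{\varepsilon}{2e}.$$

Lemma 1 gives a likelihood satisfying (A1)–(A3) with

$$R^2=2d\,e^{-2c-1}\,d^{-2/(d+2)},\qquad c=\frac{\log(1/\varepsilon)}{d+2}.\tag{8}$$

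**Proof of Theorem 3(i).** Put $n(x)=\sqrt{|x|^2+d-1}$, $s=n(x_0)-z$ and $r=n(x_1)-z$. Since $|x_1|=mR/(1-m)$, the hypothesis reads

$$R|x_1|+z(R+|x_1|)<d-1-2z\sqrt d.$$

It implies $r,s>0$. Together with $n(x)\le|x|+\sqrt d$, it also gives $z\,n(x)\le d-1$ for $x=x_0,x_1$, and

$$r^2+s^2\ge R^2+|x_1|^2+2(d-1)-2z(R+|x_1|)-4z\sqrt d>(R+|x_1|)^2=|x_0-x_1|^2.$$

Let $x$ be either center and $y\sim\gamma_\beta$. By the variance bound in (F2), $\sqrt\beta|y-x|$ has mean at least $\sqrt{\beta|x|^2+d-1}$. Consider

$$t\mapsto\sqrt{t^2|x|^2+d-1}-t\,(n(x)-z).$$

This function is convex and equals $z$ at $t=1$. Its derivative there is $z-(d-1)/n(x)\le0$. It is therefore at least $z$ at $t=\sqrt\beta$. By (F2), each ball has $\gamma_\beta$-measure at most $e^{-z^2/2}=\varepsilon$. Lemma 1 applies. $\blacksquare$

**Proof of the Proposition.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/32]$ and to 0 on $[1/16,\infty)$. The Hessian of $\psi(v)=v_1\chi(|v|^2)$ has operator norm at most some $C_0\ge4$ that does not depend on $d$. Put

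$$q(y)=-\frac{|y|^2}2+\frac{\eta d}{C_0}\,\psi\Big(\frac y{\sqrt d}\Big).$$

The curvature bounds hold, and the gradient vanishes at $(\eta/C_0)\sqrt d\,e_1$. The perturbation is at most $d/32$ in absolute value and is supported in $\{|y|^2\le d/16\}$. By (F5), $A_\pm\le e^{d/32}(e/16)^{d/2}\le e^{-d/2}$. Now apply (7). $\blacksquare$

### A.3 Bounds on the distance to the MLE

Let $p\propto e^q$ satisfy (A1) and (A4), where $m=0$ is allowed. For $0<\tau<1$ put $T_\tau y=x_0+\tau(y-x_0)$.

The function $q(y)+m|y-x_0|^2/2$ is concave, and its directional derivatives at $x_0$ are nonpositive. It is thus nonincreasing along rays from $x_0$. A change of variables gives, for every Borel set $E$,

$$p(T_\tau E)\ge\tau^d\int_Ee^{m(1-\tau^2)|y-x_0|^2/2}\,p(y)\,dy.\tag{9}$$

For a unit vector $u$, let $S(w)=p(u'y>w)$. Applying (9) to a half-space yields

$$S(w_1)\ge\Big(\frac{u'x_0-w_1}{u'x_0-w_0}\Big)^dS(w_0)\qquad\text{for }w_0<w_1<u'x_0.\tag{10}$$

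In the rest of this section and in A.4, assume $\mathrm{TV}(p,\gamma)\le\varepsilon\le1/16$ and rotate so that $x_0=Re_1$. For $M\ge4$ with $M\varepsilon\le1/4$, define $z_0$ and $z_1$ by $\bar\Phi(z_0)=M\varepsilon$ and $\bar\Phi(z_1)=\varepsilon$. By (F4),

$$z_1-z_0\le\frac{\log M}{z_0},\qquad z_1\le z=\sqrt{2\log(1/\varepsilon)}.\tag{11}$$

**A first bound.** Take $M=4$ and $u=e_1$. Then $z_0\ge z/C$, $S(z_0)\ge3\varepsilon$ and $S(z_1)\le2\varepsilon$. If $R>z_1$, then (10) gives $\log(3/2)\le d(z_1-z_0)/(R-z_1)$. In all cases, therefore,

$$R\le z+Cd/z.\tag{12}$$

**Proof of Theorem 3(ii).** We argue along subsequences. The claim is immediate if $R=o(\sqrt d)$, so assume that $R/\sqrt d$ is bounded away from zero. Then $z=o(R)$. Take $M=\log(1/\varepsilon)$, so that $z_0\sim z_1\sim z$. Put

$$E=\{z_0<y_1\le z_1,\ |y|\ge\sqrt{d-1}-z\},\qquad1-\tau=\frac{z_1-z_0}{R-z_0}\to0.$$

By (F2), $\gamma(E)\ge(M-2)\varepsilon$, so $p(E)\ge(M-3)\varepsilon$. On $E$,

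$$|y-x_0|^2\ge(\sqrt{d-1}-z)^2-2Rz+R^2=(1-o(1))(d+R^2).$$

Also $T_\tau E\subset\{y_1>z_1\}$, so $p(T_\tau E)\le2\varepsilon$. Taking logarithms in (9),

$$\log\frac{M-3}2+(1-o(1))\,m(1-\tau)(d+R^2)\le(1+o(1))\,d(1-\tau).$$

Divide by $1-\tau$, which is at most $\log M/[z_0(R-z_0)]$ by (11). We obtain $zR+m(d+R^2)\le(1+o(1))d$. $\blacksquare$

The next lemma shows that the two balls in example (1) cannot both be avoided.

**Lemma 2.** *Define the real number $\kappa$ by $p(x_0)=(2\pi)^{-d/2}e^{-\kappa/2}$.*

*(a) If $0<r^2\le\kappa$, then $\varepsilon\ge P(\chi^2_{d+2}\le r^2)$.*

*(b) If $0<s\le R$ and $s^2\le R^2-\kappa$, then*

$$\varepsilon\ge\frac{s^2\,\gamma(B(x_0,s))}{24(2d+R^2)^2}.$$

*Proof.* (a) Since $p\le(2\pi)^{-d/2}e^{-r^2/2}$ everywhere,

$$\varepsilon\ge\int_{|y|\le r}\big(1-e^{-(r^2-|y|^2)/2}\big)\gamma(y)\,dy.$$

The factor in parentheses is $P(\chi^2_2\le r^2-|y|^2)$, which gives the claim.

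(b) Let $v=\log(p/\gamma)$, so that $v(x_0)\ge s^2/2$. Put $1-\tau=1/(2d+R^2)$ and $\delta=(1-\tau)^2s^2/4\le1$. For $y\in B(x_0,s)$, concavity of $\log p$ gives

$$v(T_\tau y)\ge(1-\tau)v(x_0)+\tau v(y)-\frac{\tau(1-\tau)}2|y-x_0|^2\ge\tau v(y)+2\delta.$$

Split the ball into the set $E_1$ where $v\le-\delta$ and the remainder $E_2$. First,

$$\varepsilon\ge(1-e^{-\delta})\gamma(E_1)\ge\delta\gamma(E_1)/2.$$

Second, $v\ge\delta$ on $T_\tau E_2$, so $\varepsilon\ge\delta\gamma(T_\tau E_2)$. We have $\tau^d\ge1/2$ and

$$|T_\tau y|^2\le(1-\tau)R^2+\tau|y|^2\le1+|y|^2.$$

Hence $\gamma(T_\tau E_2)\ge\gamma(E_2)/4$. Adding the two bounds gives $\gamma(B(x_0,s))\le6\varepsilon/\delta$. $\blacksquare$

### A.4 Proof of Theorem 1(ii) and (iii)

Put $c=\log(1/\varepsilon)/(d+2)$. The upper bounds below use (A2) only at $J=K$, and all the examples satisfy (A3). This will also prove the last sentence of the theorem.

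**Part (ii) for $c\le1$.** The claimed order is $\sqrt{d/c}$. The upper bound is (12). The lower bound follows from part (i) and A.1, since $c\le c'\le3c$.

**Part (ii) for $c\ge1$.** The claimed order is $\sqrt d\,e^{-c}$, and (8) gives the lower bound. Applying (12) with the larger tolerance $e^{-(d+2)}$ shows that $R\le C\sqrt d$.

Assume $R>0$. If $\kappa\ge R^2/2$, use Lemma 2(a) with $r^2=R^2/2$. Otherwise use Lemma 2(b) with $s^2=R^2/2$. The ball concerned, in dimension $d+2$ or $d$, lies within distance $2R$ of the origin. In both cases (F5) gives

$$\varepsilon\ge\frac{e^{-2R^2}}{Cd^2}\Big(\frac{eR^2}{2d}\Big)^{(d+2)/2}.$$

Equivalently,

$$R^2\le2d\,e^{-2c-1}\big(Cd^2e^{2R^2}\big)^{2/(d+2)}.\tag{13}$$

The last factor is bounded because $R\le C\sqrt d$. This proves (ii).

**Part (iii).** By passing to subsequences, it suffices to treat three cases.

*Case $c\to0$.* Part (i) and (3) give $D\ge(1-o(1))d/z$. Theorem 3(ii) with $m=0$ gives the matching upper bound. Finally, $d/z\sim\sqrt d\,\Psi(c)$.

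*Case $c\to\infty$.* Part (ii) gives $R^2=o(d)$, so the last factor in (13) tends to 1. Now combine (13), (8) and (3).

*Case $c\to c_*\in(0,\infty)$.* The lower bound follows from part (i) and the continuity of $\Psi$. For the upper bound, suppose that $R\ge\rho\sqrt d$ along a subsequence, with $\rho>\Psi(c_*)$. Let $a=a(c_*)$ and

$$F(a')=\sup_{\lambda\ge0}\Big[\log(1+\lambda)+a'\lambda-\frac{\rho^2\lambda^2}{1+\lambda}\Big].$$

At $a'=a$, the bracket is below $2c_*$ for every $\lambda$, by (2). It tends to $-\infty$ linearly because $\rho^2>a$. We can therefore fix $a'$ with

$$a<a'<\min(1,\rho^2),\qquad F(a')<2c_*.$$

If $\kappa\ge a'd$ infinitely often, Lemma 2(a) and (F3) give

$$\varepsilon\ge e^{-d(a'-1-\log a')/2-o(d)}.$$

This is impossible, since $a'-1-\log a'<2c_*$. So eventually $\kappa<a'd$, and Lemma 2(b) applies with $s^2=R^2-a'd$.

That ball is $\{|y|^2-2Ry_1+a'd\le0\}$. It contains $\{|y|^2-2\rho\sqrt d\,y_1+a'd\le0\}$, because $y_1>0$ on the latter set. By rotation invariance and (F3), with $\xi_i$ independent standard normal variables,

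$$\gamma(B(x_0,s))\ge P\Big(\sum_{i\le d}(\xi_i^2-2\rho\xi_i+a')\le0\Big)=e^{-dF(a')/2-o(d)}.$$

Part (ii) gives $R^2=O(d)$, and $s^2\ge(\rho^2-a')d$. The prefactor in Lemma 2(b) is thus $e^{-o(d)}$. We conclude that $2c_*\le F(a')$, a contradiction. $\blacksquare$

### A.5 Proof of Theorem 2

(i) Let $S$ be the survival function of $u'\theta$ under $\pi_K$. It is continuous, so $S(W_1)\le\dots\le S(W_G)$ are uniform order statistics. In particular, $S(W_k)/S(W_{2k})$ has the $\mathrm{Beta}(k,k)$ law.

Inequality (10) is invariant under scaling and uses only (A1). If $u'\hat\theta>U$, then (10) and (5) give

$$\frac{S(W_k)}{S(W_{2k})}\ge\Big(\frac{u'\hat\theta-W_k}{u'\hat\theta-W_{2k}}\Big)^d>b.$$

This has probability at most $\alpha/2$. The lower limit is symmetric.

(ii) The variables $\xi_i=\sqrt KW_i$ are standard normal order statistics. The conditions on $k$ imply that $\xi_k$ and $\xi_{2k}$ both equal $(1+o_P(1))\sqrt{2\log G}$. They also imply $\bar\Phi(\xi_k)/\bar\Phi(\xi_{2k})\to1/2$ in probability. The normal hazard rate at $x$ is asymptotic to $x$, so

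$$\xi_k-\xi_{2k}=(1+o_P(1))\frac{\log2}{\sqrt{2\log G}}.$$

Since $b\to1/2$, we have $b^{-1/d}-1\sim(\log2)/d$. Therefore

$$\sqrt K\,U=(1+o_P(1))\Big(\sqrt{2\log G}+\frac d{\sqrt{2\log G}}\Big).$$

The first term is negligible because $\log G=o(d)$. The lower limit is symmetric.

(iii) We use the standard two-point argument for intervals, as in Low (1997). Take $\varepsilon=1/(G\log G)$. By Theorem 1(i), (3) and a rotation, there are two alternative models as in Section 2.3 with $\hat\theta=\pm H'u$, where $H'\sim H$.

Under each alternative, the interval contains the corresponding value $\pm H'$ with probability at least $1-\alpha$. By (4), it does so under the Gaussian model with probability at least $1-\alpha-2G\varepsilon$. It therefore contains both values with probability at least $1-2\alpha-4/\log G$. $\blacksquare$
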